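\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\err}{\mathrm{err}_{\mathrm{sq}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}

\title{Influence Functions Are Learnable from Incomplete Observations:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of He, Xu, Kempe and Liu that influence
functions are properly PAC learnable when node activations go missing at
random. A node's activation probability is an average of $2^n$ fixed Boolean
functions of the seed set, where $n$ is the number of nodes. Expanding the
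squared loss therefore reduces the problem to one tail inequality and a union
bound. The argument treats the Discrete-Time Independent Cascade (DIC) and
Discrete-Time Linear Threshold (DLT) models together. For $m$ edges, retention
rate $r$ and error $\eps$, it lowers the sample complexity from
$\tilde O(n^3m/(\eps^2r^4))$ to $O(n/(\eps^2r))$ at constant confidence, and it
does not need edge parameters to be bounded away from $0$ and $1$. It also gives
proper learnability for the Continuous-Time Independent Cascade (CIC) model.
\end{abstract}

\section{Introduction}
When a product, a rumor or an infection spreads through a network, one would
like to predict whom it will reach from a given group of initial adopters. The
\emph{influence function} records this prediction, as one activation probability
for each node~\cite{KKT}. It usually has to be estimated from past cascades, and
records of past cascades are rarely complete.

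He, Xu, Kempe and Liu~\cite{HXKL} showed that random gaps in these records do
not prevent learning. If each activation is recorded with probability $r$, then
DIC and DLT influence functions are properly PAC learnable from
$\tilde O(n^3m/(\eps^2r^4))$ cascades. Their proof encodes the data loss in an
enlarged graph and then adapts the maximum likelihood analysis of Narasimhan,
Parkes and Singer~\cite{NPS}. For each model, this takes a Lipschitz estimate in
the edge parameters, a covering number bound, and an estimate keeping the
activation probabilities away from $0$ and $1$. The resulting guarantee for the
logarithmic loss is then converted to the squared loss and transferred back to
the original graph.

In this paper, we prove the same theorem without any of these steps. We do not
study how the influence function depends on the edge parameters. Whatever they
are, the probability that $v$ becomes active is an average, over node sets $T$,
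of the indicator that the seed set meets $T$. The squared loss of such an average
is controlled by the indicators and their pairwise products, and there are only
$O(4^n)$ of those. Estimating all their means takes a number of cascades linear
in $n$. To deal with missing data, we give each recorded non-seed activation the
weight $1/r$. The resulting bound is stronger than the original one, and it
covers the CIC model, whose proper learnability was left open in~\cite{HXKL}.

Each ingredient has a history. The representation by reachability is due to
Kempe et al.~\cite{KKT} in discrete time and appears in Du et al.~\cite{DSGZ} in
continuous time. Du et al.~\cite{DLBS} used it for improper learning. It says
that activation probabilities are coverage functions, whose learnability is
studied in~\cite{BDFKNR,FK}. Weighting by inverse probabilities goes back to
Horvitz and Thompson~\cite{HT}; see Natarajan et al.~\cite{NDRT} for unbiased
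losses under label noise. Juditsky and Nemirovski~\cite{JN} showed that
regression over the convex hull of a finite family costs only the logarithm of
its size, and the expansion of the square that we use is standard in that
literature (see Greenshtein and Ritov~\cite{GR}). Closest to our argument is the
\emph{improper} learning analysis in~\cite[Appendix~B]{HXKL}, which bounds the
Rademacher complexity of the convex hull of a random sample of reachability
features. Our contribution is the observation that the convex hull of \emph{all}
features is already small enough. It contains every instance of the three models,
so the learner may search within the model class, and proper learning follows.
Later work on learning from cascades includes Wilinski and Lokhov~\cite{WL}, who
develop message passing algorithms for partial observations, and Zhang et
al.~\cite{ZCSZ}, who estimate edge parameters from timed cascades with
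independently chosen seeds.

\section{Preliminaries}
\subsection{Models of Diffusion and Incomplete Observations}
\paragraph{Diffusion Model.}
We use the setting of~\cite{HXKL}. Let $G=(V,E)$ be a directed graph with $n$
nodes and $m$ edges, and let $N(v)$ be the set of in-neighbors of $v$. At time
$0$, exactly the nodes of a \emph{seed set} $S\subseteq V$ are active. Active
nodes never become inactive, and activity spreads by one of three rules.
\begin{itemize}
\item \textbf{DLT model.} The edges have weights $w_{uv}\ge0$ with
$\sum_{u\in N(v)}w_{uv}\le1$. The nodes draw independent uniform thresholds
$\theta_v\in(0,1]$. A node $v$ is activated in step $t$ if the edges into $v$
from nodes active after step $t-1$ have total weight at least $\theta_v$.
\item \textbf{DIC model.} In the step after its own activation, $u$ gets one
chance to activate each inactive out-neighbor $v$. These trials are independent,
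with success probabilities $w_{uv}$.
\item \textbf{CIC model.} Each edge $(u,v)$ has a distribution on $[0,\infty]$,
from which a delay is drawn independently. The activation of $u$ is passed to $v$
after this delay. The process is stopped at a fixed time $\tau$.
\end{itemize}
Write $A$ for the final active set, and $\chi_A(v)$ for the indicator of
$v\in A$. The \emph{influence function} of an instance is $F=(F_v)_{v\in V}$,
where $F_v(S)$ is the probability that $v\in A$ when the seed set is $S$.

\paragraph{Cascades and Incomplete Observations.}
A seed set $S$ is drawn from an unknown distribution $\cP$, and an unknown
instance, with influence function $F^*$, produces $A$. The learner sees only the
\emph{incomplete cascade} $(S,\tilde A)$. Here $\tilde A$ consists of $S$ and a
random subset of $A\setminus S$, which keeps each node independently with a known
probability $r\in(0,1]$, the \emph{retention rate}.

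\subsection{Objective Functions and Learning Goals}
The error of a hypothesis $F$ is measured against the complete cascade:
\[
\err[F]=\frac1n\sum_{v\in V}\E\big[(F_v(S)-\chi_A(v))^2\big].
\]

\paragraph{PAC Learnability.}
A class $\cF$ of influence functions is \emph{properly PAC learnable} with sample
complexity $M$ if some learner has the following guarantee, for all
$\eps,\delta\in(0,1)$, all $\cP$, and all instances with $F^*\in\cF$. Given at
least $M$ independent incomplete cascades, it returns an $F\in\cF$ such that
$\err[F]-\err[F^*]<\eps$ with probability at least $1-\delta$. As
in~\cite{HXKL}, $M$ must be polynomial in $n,m,1/\eps,1/\delta$, and running time
is not restricted. The notation $\tilde O$ hides logarithmic factors.

\paragraph{Concentration.}
The only outside result we need is Bernstein's inequality
\cite[Section~2.8]{BLM}. It states that the average $\bar Z$ of $M$ independent
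copies of a variable $Z$ with mean $\mu$, variance at most $\sigma^2$ and
$|Z-\mu|\le b$ satisfies
$\Prob[|\bar Z-\mu|\ge\eta]\le2\exp(-M\eta^2/(2\sigma^2+2b\eta/3))$.
If $0\le Z\le1/r$ and $\mu\le1$, then $\E[Z^2]\le1/r$, so we may take
$b=\sigma^2=1/r$. For such $Z$ and $0<\eta\le1$, we get
\begin{equation}\label{eq:tail}
\Prob\big[|\bar Z-\mu|\ge\eta\big]\le2e^{-rM\eta^2/3}.
\end{equation}

\section{Proper PAC Learning under Incomplete Observations}\label{sec:proper}
In this section, we prove the main result of~\cite{HXKL}, which we state first,
in the stronger form of Theorem~\ref{thm:main}.

\begin{theorem}[{\cite[Theorems 1 and 2]{HXKL}}]\label{thm:old}
Fix $G$ and $\lambda\in(0,1/2)$. Each of the following classes is properly PAC
learnable at retention rate $r$, with sample complexity
$\tilde O(n^3m/(\eps^2r^4))$:
\begin{itemize}
\item the DIC influence functions with all $w_{uv}\in[\lambda,1-\lambda]$;
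\item the DLT influence functions with all $w_{uv}\in[\lambda,1-\lambda]$ and
$1-\sum_{u\in N(v)}w_{uv}\in[\lambda,1-\lambda]$ for all $v$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:main}
Every class $\cF$ of DIC, DLT or CIC influence functions on $V$ is properly PAC
learnable at retention rate $r$, with sample complexity
\[
\frac{192}{\eps^2r}\,\ln\frac{n\,4^{n+1}}{\delta}
\;=\;O\Big(\frac{n+\log(1/\delta)}{\eps^2r}\Big).
\]
\end{theorem}

Theorem~\ref{thm:main} contains Theorem~\ref{thm:old}, because $r\le1$ and we may
assume $m\ge1$. (Without edges, there is only one influence function.) The idea
of the proof is to run least squares on reweighted observations, and to notice
that the loss of every hypothesis is built from the same finite list of
statistics.

\paragraph{Influence Functions as Mixtures.}
For $T\subseteq V$, let $\phi_T(S)=1$ if $S\cap T\ne\emptyset$, and $\phi_T(S)=0$
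otherwise. A \emph{mixture over} a family $\cT\subseteq2^V$ is a function
$\sum_{T\in\cT}\beta_T\phi_T$ with $\beta_T\ge0$ and $\sum_T\beta_T=1$.

\begin{lemma}[\cite{KKT,DSGZ}]\label{lem:mix}
In each of the three models, every $F_v$ is a mixture over $2^V$.
\end{lemma}

This is the classical live-edge description of the models: $\beta_T$ is the
probability that $T$ is the set of nodes that can reach $v$. For completeness,
Appendix~\ref{app:mix} recalls the proof.

\paragraph{The Learner.}
From an incomplete cascade $(S,\tilde A)$, form the labels
\[
Y_v=1\ \text{ if } v\in S,\qquad
Y_v=1/r\ \text{ if } v\in\tilde A\setminus S,\qquad
Y_v=0\ \text{ if } v\notin\tilde A .
\]
Then $\E[Y_v\mid S,A]=\chi_A(v)$. For $f:2^V\to[0,1]$, let $\hat L_v(f)$ be the
average of $f(S)^2-2f(S)Y_v$ over the $M$ training cascades, and let $L_v(f)$ be
its expectation. Thus
\begin{equation}\label{eq:loss}
L_v(f)=\E\big[f(S)^2-2f(S)\chi_A(v)\big]
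      =\E\big[(f(S)-\chi_A(v))^2\big]-\E[\chi_A(v)].
\end{equation}
Put $\hat L(F)=\frac1n\sum_v\hat L_v(F_v)$ and $L(F)=\frac1n\sum_vL_v(F_v)$.
By~\eqref{eq:loss}, $L$ and $\err$ differ by a constant. The learner returns any
$F\in\cF$ with $\hat L(F)\le\inf_{\cF}\hat L+\eps/4$.

\begin{lemma}\label{lem:uniform}
Fix a node $v$, a family $\cT$ of at most $K$ sets, and $\eta\in(0,1]$. Except
with probability at most $4K^2e^{-rM\eta^2/3}$, all mixtures $f$ over $\cT$
satisfy $|\hat L_v(f)-L_v(f)|<3\eta$.
\end{lemma}

\begin{proof}
For $f=\sum_T\beta_T\phi_T$, expand
\[
f(S)^2-2f(S)Y_v=\sum_{T,T'\in\cT}\beta_T\beta_{T'}\cdot\phi_T(S)\phi_{T'}(S)
\;-\;2\sum_{T\in\cT}\beta_T\cdot\phi_T(S)Y_v .
\]
The variables $\phi_T(S)\phi_{T'}(S)$ and $\phi_T(S)Y_v$ do not depend on $f$.
There are at most $2K^2$ of them, and each lies in $[0,1/r]$ and has mean at most
$1$. By~\eqref{eq:tail} and a union bound, except with the stated probability,
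each has a sample average at distance less than $\eta$ from its mean. The
coefficients in the expansion have total absolute value $1+2=3$, which gives the
claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:uniform} to every node, with $\cT=2^V$ and $\eta=\eps/8$.
The total failure probability is at most
$n\,4^{n+1}e^{-rM\eps^2/192}\le\delta$. If no failure occurs, then
Lemma~\ref{lem:mix} gives $|\hat L-L|<3\eps/8$ on all of $\cF$. Since
$F^*\in\cF$, the output $F$ satisfies
\[
\err[F]-\err[F^*]=L(F)-L(F^*)<\hat L(F)-\hat L(F^*)+\tfrac34\eps\le\eps.
\qedhere
\]
\end{proof}

For the classes in Theorem~\ref{thm:old}, the learner approximately minimizes an
explicit polynomial in the edge parameters over a polytope. This is a finite
computation. As with the likelihood maximization in~\cite{HXKL}, no claim is made
that it takes polynomial time.

\section{Improper Learning with Sampled Features}\label{sec:improper}
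The proof of the main theorem is now complete. In this section, we note that
Lemma~\ref{lem:uniform} also applies to the second approach of~\cite{HXKL},
which follows~\cite{DLBS} in fitting a mixture over a few randomly chosen sets.
Write $F_v^*=\sum_T\beta^*_{v,T}\phi_T$. Suppose that for each $v$ we can sample
from a distribution $q_v$ with $\beta^*_{v,T}\le C\,q_v(T)$ for all
$T$.\footnote{In~\cite{HXKL}, this condition is printed with $\beta^*$ and $q$
interchanged. The direction given here is the one that prevents $q_v$ from
missing sets of large weight.}

\begin{theorem}\label{thm:improper}
Let $\eps,\delta\in(0,1)$. For each $v$, draw
$K=\lceil16C/\eps\rceil\lceil\log_2(2n/\delta)\rceil$ sets from $q_v$,
independently of each other and of the cascades. Let $f_v$ minimize $\hat L_v$
among the mixtures over these sets. If
$M\ge\frac{432}{\eps^2r}\ln\frac{8nK^2}{\delta}$, then with probability at least
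$1-\delta$, every $v$ satisfies
$\E_{S\sim\cP}[(f_v(S)-F_v^*(S))^2]\le\eps$.
\end{theorem}

The proof is in Appendix~\ref{app:improper}. Finding $f_v$ is a convex quadratic
program in $K$ variables. In~\cite[Section~4]{HXKL}, the same accuracy is stated
for a different, likelihood-based estimator, with $\tilde O(C^2/\eps^2)$ features
and $\tilde O(\log C/(\eps^4r^2))$ cascades.

\section{Model Extensions}
The data loss enters our proofs through two facts only: $0\le Y_v\le1/r$ and
$\E[Y_v\mid S,A]=\chi_A(v)$. Consequently, the losses within one cascade may be
arbitrarily correlated, provided that, given $(S,A)$, each node of $A\setminus S$
is kept with probability $r$. The nodes may also have different known retention
rates $r_v$. In that case we use $1/r_v$ in the definition of $Y_v$, and
Theorems~\ref{thm:main} and~\ref{thm:improper} hold with $r=\min_vr_v$.

Moreover, the edge set need not be known. Theorem~\ref{thm:main} allows $\cF$ to
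contain the instances on all graphs with node set $V$.

\section{Conclusion and Future Work}
Proper learnability under random data loss follows from the fact that each
activation probability is a mixture of $2^n$ fixed indicators. This gives one
short proof for the DIC, DLT and CIC models, with a sample complexity linear in
$n$ and $1/r$. The argument does not settle whether the factor $1/\eps^2$ is
necessary for these models, or under which conditions a proper learner can run in
polynomial time.

\appendix
\section{Proof of Lemma~\ref{lem:mix}}\label{app:mix}
We follow~\cite{KKT,DSGZ}. It suffices to find a random set $T$, whose law does
not depend on $S$, with $F_v(S)=\Prob[S\cap T\ne\emptyset]$.

\paragraph{DIC and CIC.}
Each edge is used at most once, so its random choice can be made in advance. In
the DIC model, $v$ is then activated exactly when a path of successful edges
leads from $S$ to $v$. In the CIC model, it is activated exactly when a path of
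total delay at most $\tau$ does. Let $T$ be the set of nodes, including $v$, from
which such a path leads to $v$.

\paragraph{DLT.}
Let each node $x$ independently choose a parent $p_x$, which is $u\in N(x)$ with
probability $w_{ux}$ and is a dummy $\bot\notin V$ otherwise. Consider the
process in which $x$ is activated one step after its parent. It activates $v$
exactly when $S$ meets the set $T$ of $v$ and its ancestors in $V$. We check that
this process has the same law as the DLT process. Both stop within $n$ steps.

Write $w_x(B)=\sum_{u\in B\cap N(x)}w_{ux}$, and fix a chain
$S=B_0\subseteq\dots\subseteq B_n$, with $B_{-1}=\emptyset$. By induction on the
step, a process has these successive active sets if and only if each $x\notin S$
satisfies the corresponding condition in the following table.
\[
\begin{array}{l|l|l}
 & \text{DLT process} & \text{parent process}\\ \hline
x\in B_t\setminus B_{t-1} & w_x(B_{t-2})<\theta_x\le w_x(B_{t-1})
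   & p_x\in B_{t-1}\setminus B_{t-2}\\
x\notin B_n & \theta_x>w_x(B_{n-1}) & p_x\notin B_{n-1}
\end{array}
\]
The two conditions in each row have equal probability, and the conditions for
different nodes are independent. Hence the chain is equally likely under both
processes. \qed

\section{Proof of Theorem~\ref{thm:improper}}\label{app:improper}
Fix $v$, and write $\|f\|^2=\E_{S\sim\cP}[f(S)^2]$. Since
$\E[\chi_A(v)\mid S]=F_v^*(S)$, Equation~\eqref{eq:loss} gives
$L_v(f)-L_v(F_v^*)=\|f-F_v^*\|^2$.

We first find a good mixture by importance sampling, as in~\cite{RR,DLBS}. Take a
block $T_1,\dots,T_k$ of $k=\lceil16C/\eps\rceil$ sampled sets, and put
\[
a_j=\frac{\beta^*_{v,T_j}}{q_v(T_j)},\qquad
\bar a=\frac1k\sum_ja_j,\qquad
h=\frac1k\sum_ja_j\phi_{T_j}.
\]
We have $0\le a_j\le C$ and $\E[a_j]=1$, so $\E[a_j^2]\le C$. Therefore $\bar a$
has mean $1$, each $h(S)$ has mean $F_v^*(S)$, and all these variables have
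variance at most $C/k$.

Write $h=\bar a g$ with $g$ a mixture over the block (an arbitrary one if
$\bar a=0$). Since $0\le g\le1$, we have $|g-F_v^*|\le|1-\bar a|+|h-F_v^*|$
pointwise, and so $\E\|g-F_v^*\|^2\le4C/k\le\eps/4$. By Markov's inequality,
$\|g-F_v^*\|^2\le\eps/2$ with probability at least $1/2$. There are
$\lceil\log_2(2n/\delta)\rceil$ independent blocks, so one of them yields such a
$g$, except with probability at most $\delta/(2n)$.

Now condition on the sampled sets and apply Lemma~\ref{lem:uniform} with
$\eta=\eps/12$. Except with probability at most $\delta/(2n)$, the inequality
$\hat L_v(f_v)\le\hat L_v(g)$ implies $L_v(f_v)\le L_v(g)+\eps/2$. Thus
$\|f_v-F_v^*\|^2\le\|g-F_v^*\|^2+\eps/2\le\eps$. Summing the failure
probabilities over the $n$ nodes proves the theorem. \qed

\end{document}
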